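# Sharp Stepsizes and Convergence Rates for Block Proximal Gradient Descent with Two Reference Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**—The B2B method of Gao, Lu, Liu and Chu combines an unconstrained Bregman step with an orthogonal projection. We show that it can cycle at non-critical points with the proposed stepsize, and we determine, up to absolute constants, its largest safe stepsize and its worst-case complexity. Let $s$ be the number of blocks, $\kappa$ the condition number of the reference functions, $\ell$ a Lipschitz constant of the gradient, and $\Delta$ the initial objective gap. Then $\mathcal O(s\kappa\Gamma\ell\Delta/\epsilon^2)$ block updates reduce the projected gradient to $\epsilon$, where $\Gamma$ is $\sqrt\kappa$ for the randomized rule, $\sqrt\kappa+\lceil\log_2s\rceil$ for the cyclic rule, and $\sqrt{s\kappa}$ for the greedy rule. All three bounds are tight for $\kappa\ge1000$ when the reference functions may vary between iterations. The upper bounds need no line search or enlarged active set, and they extend to every closed convex block regularizer. A monotone variant attains the $\mathcal O(\sqrt s/\sqrt k)$ rate for the generalized gradient with the original stepsize and only block-wise smoothness.

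## I. Introduction

This paper is concerned with the composite problem
$$\text{minimize}\quad F(x):=f(x_1,\dots,x_s)+\sum_{b=1}^s r_b(x_b),\tag{1}$$
in which $f$ is smooth but need not be convex, and each $r_b$ is closed and convex. The leading special case is
$$\text{minimize}\quad f(x)\quad\text{subject to}\quad x\ge0.\tag{2}$$

Block coordinate methods update one $x_b$ at a time, chosen at random [2], greedily [3], or cyclically [4], [5]. Relative smoothness [6], [7] lets them use a Bregman distance adapted to $f$ [8], but the resulting subproblem rarely has a closed form. Gao, Lu, Liu and Chu [1] therefore proposed the B2B method for (2). It computes a direction with one reference function and projects with a second, Euclidean one. They state a rate of $\mathcal O(\sqrt s/\sqrt k)$ for the projected gradient under the greedy and randomized rules, and leave cyclic B2B unanalyzed.

B2B is a block version of two-metric projection [9], [10]. The known difficulty is that a coordinate very close to its bound can turn the projected step into an ascent step. Bertsekas [9] avoids this by enlarging the active set and using a line search. For that method, Wu and Xie [11] state an $\mathcal O(\epsilon^{-3})$ bound. They prove $\mathcal O(\epsilon^{-2})$ after rescaling the metric near the boundary, assuming bounded gradients, and they leave general composite problems to future work. The active-set method of Birgin, Grapiglia and Marcondes [13] needs $\mathcal O(n\epsilon^{-2})$ iterations in dimension $n$. These results use line searches and stationarity measures weaker than the projected gradient. Faster rates are available with a Lipschitz Hessian and second-order steps [12], [13].

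To our knowledge, no valid rate is known for the plain iteration of [1], which uses the exact active set and a constant stepsize. Our contributions are the following.

**Convergence analysis**: we give counterexamples to Theorems 2–4 of [1]. We then prove a dimension-free $\mathcal O(\epsilon^{-2})$ bound for the unmodified iteration, with a different stepsize, under all three rules.

**General regularizers**: the bound holds for all of (1), using one unconstrained Bregman step, one least-norm subgradient and one Euclidean proximal step per block update.

**Sharpness**: we prove matching lower bounds, jointly in $s$, $\kappa$ and $\epsilon$. In particular, greedy B2B is $\sqrt s$ times slower than randomized B2B in worst-case iteration count.

**A monotone variant**: under the hypotheses and stepsize of [1], a closed-form modification satisfies the bound stated there for the generalized gradient, with $\kappa^2$ improved to $\kappa$.

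Our analysis builds on the merit function "objective plus squared residual" that Ouyang and Milzarek [15] introduced for a trust-region method based on Robinson's normal map [14]. We evaluate the residual at a separate anchor point, chosen according to the block rule. The logarithm in the cyclic case comes from the classical Rademacher–Menshov dyadic argument. Such logarithms appear for quadratic problems in [4] through triangular truncation.

## II. Preliminaries

### A. Notation

We write $r=\sum_br_b$ and $\operatorname{prox}_{tr_b}(z)=\operatorname{argmin}_u\{r_b(u)+\|u-z\|^2/(2t)\}$. The Bregman distance is $D_h(u,z)=h(u)-h(z)-\langle\nabla h(z),u-z\rangle$.

Let $p(x)$ be the least-norm element of $\partial F(x)=\nabla f(x)+\partial r(x)$, with blocks $p_b(x)$. A point is *critical* if $p(x)=0$. For (2), $p$ is the projected gradient of [1]. Its $i$-th entry is $\nabla_if(x)$ if $x_i>0$, and $\min\{0,\nabla_if(x)\}$ if $x_i=0$. A coordinate is *valid* if this entry is nonzero.

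**Assumption 1.** The function $f$ is continuously differentiable, each $r_b$ is proper, closed and convex, $F^*=\inf F>-\infty$, and $\partial r(x^0)\ne\emptyset$. We put $\Delta=F(x^0)-F^*$.

We consider three block rules.

- *Randomized*: the block is uniform and independent of the past.
- *Cyclic*: each sweep of $s$ iterations visits every block once, in any order.
- *Greedy*: the block maximizes $\|p_b(x^k)\|$.

### B. The B2B Method

Given a block $b$, a reference function $h$, and a subspace $S$ containing $p_b(x)$, define
$$d=\operatorname*{argmin}_{d'\in S}\ \langle p_b(x),d'\rangle+D_h(x_b+d',x_b).\tag{3}$$
B2B takes $S$ to be the span of the valid coordinates of block $b$ and sets
$$x_b^+=[x_b+\alpha d]_+.\tag{4}$$
As in [1, Remark 2(ii)], $h$ may change between iterations. We allow $h$ and $S$ to depend on the history and on the selected block.

**Assumption 2.** Each reference function is differentiable and $m$-strongly convex. Its gradient is $M$-Lipschitz on an open convex set containing $x_b$ and $x_b+d$. We put $\kappa=M/m$.

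In [1], $f$ is $L$-smooth relative to $h$ in each block, meaning that $Lh\pm f$ are convex in that block, and the iterates are assumed bounded. The admitted stepsizes are $\alpha\le(1+\beta)m/(2LM)$. The symmetry coefficient $\beta\le1$ equals $1$ for quadratic $h$.

**Proposition 1.** *Under these hypotheses, B2B with quadratic reference functions and $\alpha=m/(LM)$ can have a periodic orbit of non-critical points. This occurs*

*(i) for the greedy rule, with two blocks, a quadratic $f$, and fixed reference functions;*

*(ii) for one block, hence for every rule, with an analytic $f$ and periodically varying reference functions.*

Thus Theorems 2–4 of [1] fail as stated. The proof of Lemma 3 there treats (4) as linear in $\alpha$. This holds only below a threshold that depends on $x$ and has no positive lower bound.

## III. Block Proximal Gradient Descent with Two Reference Functions

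We first extend (4) to Problem (1).

> **Algorithm 1: B2B for convex regularizers.**
> Choose $x^0$ and $\alpha>0$, and set $t=\alpha/m$. Repeat:
> 1. Select a block $b$ and set $v=p_b(x)-\nabla_bf(x)$.
> 2. Compute $d$ by (3).
> 3. Set $x_b^+=\operatorname{prox}_{tr_b}(x_b+tv+\alpha d)$ and keep the other blocks.

For (2), with $S$ spanned by the valid coordinates, this is exactly (4). Indeed, $v_i\neq0$ only when $x_i=0$ and $\nabla_if(x)>0$, and then $v_i<0$ and $d_i=0$.

**Assumption 3.** The gradient $\nabla f$ is $\ell$-Lipschitz on a convex set containing all iterates.

In [1], Lipschitz continuity of the full gradient on bounded sets is assumed only for the cyclic method with exact Bregman projections. We use it for all three rules. Corollary 1 below obtains it from local information.

### A. An anchored merit function

The objective need not decrease along the iterates. We therefore introduce an anchor $y$ and define
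$$A_b(x,y)=\operatorname{dist}\big(0,\nabla_bf(y)+\partial r_b(x_b)\big),\qquad A(x,y)^2=\sum_bA_b(x,y)^2,$$
$$\Phi(x,y)=\tfrac2tF(x)+A(x,y)^2.$$
For anchors in the set of Assumption 3,
$$A(x,x)=\|p(x)\|,\qquad|A(x,y)-A(x,y')|\le\ell\|y-y'\|.\tag{5}$$

**Lemma 1.** *Let Assumptions 1–3 hold and let $t\ell\le1$. Consider a step on block $b$ and any anchor $y$. Put $Q=-m\langle p_b(x),d\rangle$ and $\delta=\nabla_bf(x)-\nabla_bf(y)$. Then:*

*(i) $\|p_b(x)\|^2\le\kappa Q$ and $\|x^+-x\|^2\le t^2Q$;*

*(ii) $A_b(x,y)$ and $A_b(x^+,y)$ are at most $\|p_b(x)\|+\sqrt Q+\|\delta\|$;*

*(iii) $\Phi(x^+,y)\le\Phi(x,y)-\frac12Q+3\|\delta\|^2$.*

On the orthant, part (iii) has a simple meaning. The projection harms descent only when a coordinate with a positive partial derivative reaches zero. That derivative then leaves the projected gradient, and this drop pays for the rise in $f$.

### B. Greedy, randomized and cyclic rules

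Define
$$\Gamma=\begin{cases}\sqrt\kappa&\text{(randomized)},\\ \sqrt\kappa+\lceil\log_2s\rceil&\text{(cyclic)},\\ \sqrt{s\kappa}&\text{(greedy)}.\end{cases}$$

**Theorem 1 (Convergence rate).** *Let Assumptions 1–3 hold and let $0<\alpha\le m/(30\ell\Gamma)$. Then Algorithm 1 satisfies*
$$\sum_{k=0}^\infty\mathbb E\|p(x^k)\|^2\le36s\kappa\Big(\|p(x^0)\|^2+\frac{2m\Delta}{\alpha}\Big).\tag{6}$$
*Almost surely, $p(x^k)\to0$ and every limit point is critical. For $\alpha=m/(30\ell\Gamma)$,*
$$\min_{0\le k<N}\mathbb E\|p(x^k)\|^2\le\frac{36s\kappa\big(\|p(x^0)\|^2+60\Gamma\ell\Delta\big)}{N}.$$

The term $\|p(x^0)\|^2$ cannot be omitted, as $f(x)=x$ on $\mathbb R_+$ with small $x^0>0$ shows.

Neither a global Lipschitz constant nor bounded iterates need be assumed. Consider (2) with $\nabla f$ locally Lipschitz and with bounded sublevel sets on the orthant. For $\rho\in(0,1]$, define the compact convex sets
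$$\mathcal K=\operatorname{conv}\{x\ge0:f(x)\le F^*+(\Delta+1)/\rho\},\qquad\mathcal X=\{x\ge0:\operatorname{dist}(x,\mathcal K)\le1\}.$$
Let $\ell$ be a Lipschitz constant of $\nabla f$ on $\mathcal X$, and let $B=\max_{\mathcal X}\|\nabla f\|$. Suppose that every reference function used at a point $x\in\mathcal X$ is differentiable and $m$-strongly convex, with $M$-Lipschitz gradient on the open ball of radius $1+B/m$ about $x_b$.

**Corollary 1.** *In this setting, let $\alpha\le m/(30\ell\Gamma)$ and $t\max\{B^2,\sqrt sB\}\le1$. The greedy and cyclic iterates stay in $\mathcal X$ and satisfy (6). The randomized iterates stay in $\mathcal K$ with probability at least $1-\rho$, and (6) holds for the sum stopped before the first exit from $\mathcal K$.*

### C. Sharpness

Fix $s,m,M,\ell,\Delta$ and a block rule, with order $1,\dots,s$ in the cyclic case. Consider all instances of (2) with globally $\ell$-Lipschitz gradient, initial gap at most $\Delta$, and $\|p(x^0)\|^2\le\ell\Delta$. For the iteration (4), let
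$$N_\epsilon(\alpha)=\sup\ \inf\{k:\mathbb E\|p(x^k)\|^2\le\epsilon^2\}.$$
The supremum is over these instances and all choices of reference functions satisfying Assumption 2.

**Theorem 2 (Exact order of the complexity).** *Let $\kappa\ge1000$ and $\epsilon^2\le\ell\Delta/2000$. For each of the three rules:*

*(i) if $\alpha\ge48000\,m/(\ell\Gamma)$, then $N_\epsilon(\alpha)=\infty$;*

*(ii) with absolute implied constants,*
$$\inf_{\alpha>0}N_\epsilon(\alpha)=\Theta\Big(\frac{s\kappa\Gamma\ell\Delta}{\epsilon^2}\Big).$$

*The lower bounds use quadratic reference functions and blocks of dimension at most six.*

The resulting orders are as follows.

| Rule | Largest safe $\alpha\ell/m$ | Block updates, in units of $\ell\Delta/\epsilon^2$ |
|---|---|---|
| Randomized | $\kappa^{-1/2}$ | $s\kappa^{3/2}$ |
| Cyclic | $(\sqrt\kappa+\log s)^{-1}$ | $s\kappa(\sqrt\kappa+\log s)$ |
| Greedy | $(s\kappa)^{-1/2}$ | $(s\kappa)^{3/2}$ |

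These lower bounds concern B2B with a constant stepsize. They are not oracle lower bounds for Problem (2).

### D. Global convergence

We use the Kurdyka–Łojasiewicz (KŁ) property as in [16]. It holds, for example, when $F$ is semialgebraic.

**Theorem 3 (Global convergence).** *Under the hypotheses of Theorem 1, let the rule be greedy or cyclic, let $F$ have the KŁ property, and let the iterates be bounded. Then $\sum_k\|x^{k+1}-x^k\|<\infty$, and $x^k$ converges to a critical point.*

## IV. A Monotone Variant

The factor $\Gamma$ can be removed by feeding a continuous residual to (3). Preconditioning this residual is familiar from forward–backward quasi-Newton methods [17]. With $t=\alpha/m$, the generalized gradient has blocks
$$G_b(x)=\tfrac1t\big(x_b-\operatorname{prox}_{tr_b}(x_b-t\nabla_bf(x))\big).$$

> **Algorithm 2: Monotone B2B.**
> Run Algorithm 1 with $G_b$ in place of $p_b$ everywhere, including in $v$, in the condition on $S$, and in the greedy rule.

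Instead of Assumption 3, we require only that each step satisfy
$$f(x^+)\le f(x)+\langle\nabla_bf(x),x_b^+-x_b\rangle+\tfrac{\ell_0}2\|x_b^+-x_b\|^2.\tag{7}$$
Under the hypotheses of [1], this holds with $\ell_0=LM$.

**Theorem 4.** *Let Assumptions 1–2 and (7) hold, and let $\alpha\le m/\ell_0$. Each step of Algorithm 2 satisfies $F(x^+)\le F(x)-\frac{\alpha}{2M}\|G_b(x)\|^2$. For the greedy and randomized rules,*
$$\sum_{k=0}^\infty\mathbb E\|G(x^k)\|^2\le\frac{2sM\Delta}{\alpha}.$$

**Remark 1.** With $\alpha=m/(LM)$ and the normalization $M=1$, the right-hand side is $2s\kappa L\Delta$. The corresponding constant stated in [1] for $p$ is at least $2s\kappa^2L\Delta$.

The measure $G$ is weaker than $p$. However, if $\nabla f$ is $\ell$-Lipschitz on $\operatorname{dom}r$, then $\bar x=x-tG(x)$ satisfies $\|p(\bar x)\|\le(1+t\ell)\|G(x)\|$, because $G(x)-\nabla f(x)\in\partial r(\bar x)$. Taking $t=1/\ell$ then gives $\mathbb E\|p(\bar x^k)\|^2\le\epsilon^2$ for some $k=\mathcal O(s\kappa\ell\Delta/\epsilon^2)$.

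## V. Applications

Consider regularized nonnegative matrix factorization with $\lambda>0$:
$$\min_{U,V\ge0}\ \tfrac12\|W-UV^T\|_F^2+\tfrac\lambda2\big(\|U\|_F^2+\|V\|_F^2\big).$$
Take the whole factors as blocks. For $U$, use $h(U)=\frac12\|UV^T\|_F^2+\frac\lambda2\|U\|_F^2$, and use the symmetric choice for $V$. An exact Bregman projection would be a nonnegative least-squares problem. B2B only solves a linear system in the valid entries, damps the step, and clips.

The objective is a coercive polynomial whose gradient is not globally Lipschitz. Here $m=\lambda$, and one may take $M=\lambda+\max_{\mathcal X}\|(U,V)\|_F^2$. By Corollary 1 and Theorem 3, for every starting point and every sufficiently small constant stepsize, greedy and cyclic B2B satisfy (6) and converge to a critical point.

## VI. Concluding Remarks

Two-metric projection with the exact active set is not a descent method, but it has $\mathcal O(\epsilon^{-2})$ complexity, and this extends to every closed convex block regularizer. We found the order of its stepsize threshold and of its complexity for three block rules. We do not know whether the dependence on $\kappa$ improves when each block keeps one fixed reference function. Whole-sequence convergence for the randomized rule also remains open.

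## VII. Appendix

### A. Proof of Lemma 1

Write $p=p_b(x)$, $g=\nabla_bf(x)$, $\omega=md$ and $u=x_b^+-x_b$.

By (3), the projection of $\nabla h(x_b+d)-\nabla h(x_b)$ onto $S$ is $-p$. Strong convexity gives $-\langle p,d\rangle\ge m\|d\|^2$. The Baillon–Haddad theorem [18] states that an $M$-Lipschitz gradient of a convex function on an open convex set is $1/M$-cocoercive. It gives $-\langle p,d\rangle\ge\|p\|^2/M$. Hence
$$Q=-\langle p,\omega\rangle\ge\max\{\|\omega\|^2,\|p\|^2/\kappa\},\qquad\|p+\omega\|^2\le\|p\|^2-Q.\tag{8}$$

We have $v\in\partial r_b(x_b)$. The proximal step gives $v^+:=v+\omega-u/t\in\partial r_b(x_b^+)$, so $p(x^+)$ is defined. Monotonicity gives $\langle v^+-v,u\rangle\ge0$, and therefore
$$\|v^+-v\|^2+\|u\|^2/t^2\le\|\omega\|^2\le Q.\tag{9}$$
This proves (i). Put $q=g+v^+=p+(v^+-v)$. Then $A_b(x,y)\le\|p-\delta\|$ and $A_b(x^+,y)\le\|q-\delta\|$, which proves (ii).

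The descent lemma and the convexity of $r_b$ give $F(x^+)-F(x)\le\langle q,u\rangle+\|u\|^2/(2t)$. Since $q+u/t=p+\omega$, (8) yields
$$\tfrac2t\big(F(x^+)-F(x)\big)\le\|p+\omega\|^2-\|q\|^2\le\|p\|^2-\|q\|^2-Q.\tag{10}$$

Let $\mu\in\partial r_b(x_b)$ attain $A_b(x,y)$. Since $p$ is the least-norm point of the convex set $g+\partial r_b(x_b)$, we have $\|g+\mu\|^2\ge\|p\|^2+\|\mu-v\|^2$. Thus
$$\begin{aligned}A_b(x^+,y)^2-A_b(x,y)^2&\le\|q\|^2-\|g+\mu\|^2-2\langle\delta,v^+-\mu\rangle\\&\le\|q\|^2-\|p\|^2-\|\mu-v\|^2+2\|\delta\|\big(\|\mu-v\|+\sqrt Q\big)\\&\le\|q\|^2-\|p\|^2+\tfrac12Q+3\|\delta\|^2.\end{aligned}$$
The other blocks of $A$ do not change. Adding (10) proves (iii). ∎

### B. Proof of Theorem 1

Throughout, $t\ell\Gamma\le1/30$.

*Greedy rule.* Take $y=x$, so that $\delta=0$. Lemma 1 gives $\|p(x)\|^2\le s\kappa Q$ and $A(x^+,x)\le\|p(x)\|+\sqrt Q\le2\sqrt{s\kappa Q}$. By (5),
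$$\|p(x^+)\|^2-A(x^+,x)^2\le\big(4\sqrt{s\kappa}\,t\ell+t^2\ell^2\big)Q\le Q/6.$$
With Lemma 1(iii), this gives
$$\Phi(x^+,x^+)\le\Phi(x,x)-Q/4\le\Phi(x,x)-\frac{\|p(x)\|^2}{4s\kappa}.\tag{11}$$

*Randomized rule.* Set $y^0=x^0$ and $y^{k+1}=y^k+(x^k-y^k)/s$, and define
$$\Psi_k=\Phi(x^k,y^k)+\frac{\|x^k-y^k\|^2}{24t^2}.$$
Condition on the history before the block is drawn, and write $\mathbb E_k$ for this expectation. Put $x=x^k$, $e=x^k-y^k$ and $\bar Q=\mathbb E_kQ\ge\|p(x)\|^2/(s\kappa)$. The point $y^{k+1}$ does not depend on the drawn block.

First, by (5), moving the anchor increases $\Phi$ by at most
$$\frac{2\ell\|e\|}{s}\big(\|p(x)\|+\ell\|e\|\big)\le\frac{\bar Q}8+\frac{(8\kappa+2)\ell^2\|e\|^2}{s}.$$
Second, Lemma 1(iii) with anchor $y^{k+1}$ gives
$$\mathbb E_k\Phi(x^{k+1},y^{k+1})-\Phi(x,y^{k+1})\le-\frac{\bar Q}2+\frac{3\ell^2\|e\|^2}{s}.$$
Third, $e^+=x^{k+1}-y^{k+1}$ equals $(1-1/s)e+(x^{k+1}-x)$. Hence $\|e^+\|^2\le(1-1/s)\|e\|^2+\frac12\|e_b\|^2+3t^2Q$, and
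$$\mathbb E_k\|e^+\|^2\le\Big(1-\frac1{2s}\Big)\|e\|^2+3t^2\bar Q.$$
Combining the three estimates and using $13\cdot48<900$, we obtain
$$\mathbb E_k\Psi_{k+1}-\Psi_k\le-\frac{\bar Q}4+\frac{\|e\|^2}{s}\Big(13\kappa\ell^2-\frac1{48t^2}\Big)\le-\frac{\|p(x^k)\|^2}{4s\kappa}.\tag{12}$$

*Cyclic rule.* Label one sweep $x^0,\dots,x^s$, with blocks $b_0,\dots,b_{s-1}$, and use the anchor $x^0$. Let $Q_i$ and $\delta^i$ be the quantities of Lemma 1. Put $\bar Q=\sum_iQ_i$ and $J=\lceil\log_2s\rceil$. The steps are mutually orthogonal, so $\|x^c-x^a\|^2\le t^2\sum_{a\le i<c}Q_i$.

With $i_j=2^j\lfloor i/2^j\rfloor$, we have
$$\delta^i=\sum_{j=0}^{J-1}\big(\nabla_{b_i}f(x^{i_j})-\nabla_{b_i}f(x^{i_{j+1}})\big).$$
Fix $j$ and group the indices $i$ by $a=i_{j+1}$. The nonzero terms in a group are distinct blocks of $\nabla f(x^{a+2^j})-\nabla f(x^a)$. The intervals $[a,a+2^j)$ are disjoint, so the squared norms at level $j$ sum to at most $\ell^2t^2\bar Q$. Minkowski's inequality gives
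$$\sum_i\|\delta^i\|^2\le(Jt\ell)^2\bar Q.$$

By Lemma 1(i)–(ii) and (5), for $0\le k\le s$,
$$\max\{A(x^k,x^0),\|p(x^k)\|\}\le\big(\sqrt\kappa+1+(J+1)t\ell\big)\sqrt{\bar Q}\le3\sqrt{\kappa\bar Q}.\tag{13}$$
Moving the anchor to $x^s$ at the end of the sweep therefore costs at most $6\sqrt\kappa\,t\ell\bar Q$. Summing Lemma 1(iii) gives
$$\Phi(x^s,x^s)-\Phi(x^0,x^0)\le\big(-\tfrac12+3(Jt\ell)^2+6\sqrt\kappa\,t\ell\big)\bar Q\le-\bar Q/4.\tag{14}$$
By (13), $\bar Q/4\ge\sum_{k<s}\|p(x^k)\|^2/(36s\kappa)$.

*Conclusion.* In each case the merit function starts at $2F(x^0)/t+\|p(x^0)\|^2$ and is bounded below by $2F^*/t$. Telescoping proves (6). Hence $\sum_k\|p(x^k)\|^2<\infty$ almost surely. Since $p(x^k)-\nabla f(x^k)\in\partial r(x^k)$ and $\partial r$ has a closed graph, limit points are critical. ∎

### C. Proof of Corollary 1

At $x\in\mathcal X$ we have $\|p(x)\|\le B$. By (8) and (9), $\|d\|\le B/m$ and $\|x^+-x\|\le tB$. By induction and orthogonality, a step or sweep that starts in $\mathcal K$ moves at most $\sqrt s\,tB\le1$. It stays in $\mathcal X$, so the estimates of Appendix B apply to it.

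For the deterministic rules, (11) or (14) shows inductively that each step or sweep ends with $f-F^*\le\Delta+tB^2/2\le\Delta+1$. It therefore ends in $\mathcal K$.

For the randomized rule, let $T$ be the first exit time from $\mathcal K$. The anchors up to time $T$ lie in $\mathcal K$ by convexity. By (12), $\frac t2\Psi_{\min\{k,T\}}-F^*$ is a nonnegative supermartingale with initial value at most $\Delta+1$. At a finite $T$ it exceeds $(\Delta+1)/\rho$. The maximal inequality gives $\mathbb P(T<\infty)\le\rho$. Summing (12) over $k<T$ gives the stopped bound. ∎

### D. Proof of Theorem 2

We first identify steps that a quadratic reference function can produce.

**Lemma 2.** *Let $p=p_b(x)\neq0$, and let $\omega$ be supported on the valid coordinates. Suppose that*
$$-\langle p,\omega\rangle\ge\|\omega\|^2+2\|p\|^2/\kappa.\tag{15}$$
*Then some quadratic $h$ with $mI\preceq\nabla^2h\preceq MI$ makes (4) equal to $[x_b+t\omega]_+$.*

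*Proof.* We use a symmetric rank-one update. Put
$$c=-\langle p,\omega\rangle-\|p\|^2/\kappa,\qquad e=(\omega+p/\kappa)/\sqrt c,\qquad H=I/\kappa+ee^T.\tag{16}$$
Then $c\ge\|\omega\|^2+\|p\|^2/\kappa$ and $\langle e,p\rangle=-\sqrt c$, so $Hp=-\omega$. Also
$$c\|e\|^2=\|\omega\|^2-2c/\kappa-\|p\|^2/\kappa^2\le(1-2/\kappa)c,$$
so $I/\kappa\preceq H\preceq I$. For $h(z)=\frac m2z^TH^{-1}z$, the unconstrained minimizer in (3) is $d=\omega/m$, which lies in $S$. ∎

We now build three instances with $\kappa\ge1000$. In each, $s,\kappa,t$ are fixed first. We then take $\eta>0$ small and $\xi>0$ much smaller, and $o(1)$ refers to this limit. Only finitely many gradients occur along each trajectory, so strict inequalities in the limit persist.

**Instance A: any rule, $t\ge1000/\sqrt\kappa$.** On one block with coordinates $(z,\theta,a,a',w,w')$, let
$$f_0=z+a+a'+2\sin(a-a')\sin(\theta+w-w')+\eta\big(2\theta+(w-1)^2+(w'-1)^2\big).$$
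Let $P$ be the orthogonal projector onto the span of the gradients of $a-a'$ and $\theta+w-w'$. These gradients are orthogonal, with squared norms $2$ and $3$. Hence
$$\pm\nabla^2f_0\preceq6P+2\eta I.\tag{17}$$
Also $f_0\ge-2$ on the orthant.

Consider points with $z\ge1$, $\theta\in[\pi/2,3\pi/2]$, $a,a'\in\{0,\xi\}$ and $w=w'=0$. There
$$\nabla f_0=(1,\ 0,\ 1+2\sin\theta,\ 1-2\sin\theta,\ 0,\ 0)+o(1).$$
Because $\xi\ll\eta$, the derivative in $\theta$ is positive and those in $w,w'$ are negative. So $z,\theta,w,w'$ are valid, and $1\le\|p\|^2\le11+o(1)$.

Put $n=\lceil\pi\sqrt\kappa/t\rceil$, $\tau=\pi/(nt)\le\kappa^{-1/2}$, and
$$\rho=\frac{50n}\kappa\le\frac{50\pi}{t\sqrt\kappa}+\frac{50}\kappa<\frac14.$$
Start at $(1,\pi/2,\xi,\xi,0,0)$ and take the following steps.

1. Take one step with $\omega=(\rho,0,-\frac12,-\frac12,0,0)$. It raises $z$ by $t\rho$ and clips $a,a'$ to zero.
2. Take $n$ steps with $\omega=(-25/\kappa,\tau,0,0,-\tau,0)$. In the first, also put $\xi/t$ in the entry $a'$, which is valid at $\theta=\pi/2$.
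3. Take $n$ steps with $\omega=(-25/\kappa,-\tau,0,0,0,-\tau)$. In the first, also put $\xi/t$ in the entry $a$, which is valid at $\theta=3\pi/2$.

In step 1, both $a$ and $a'$ are valid, and (15) follows from $1-\rho>\rho^2+\frac12+22/\kappa$. In the other steps it follows from $25/\kappa>625/\kappa^2+2/\kappa+22/\kappa$.

The projection keeps $w=w'=0$, and the net change of $z$ is $t\rho-50nt/\kappa=0$. The orbit is therefore periodic. For $s$ blocks, sum $s$ copies of $f_0$. Each block then stays on its orbit under any rule.

**Instance B: cyclic rule, $\ln s\ge40$, $t\ge8/\ln s$.** Let $K_{bj}=1/(b-j)$ for $b\ne j$, and $K_{bb}=0$. Hilbert's inequality [19] gives $\|K\|\le\pi$. Put
$$\lambda=\frac8{t\ln s}\le1,\qquad\gamma=\frac{\lambda t}2=\frac4{\ln s},\qquad\sigma_j=\sum_{i=1}^j\frac1i,\qquad c_b=\gamma\sigma_{s-b}-\eta.$$
Block $b$ is $(z_b,a_b)$. With $\zeta=z-\mathbf 1$, let
$$f=\sum_bz_b+\langle a,\lambda K\zeta+c\rangle+\|a\|^2+\tfrac12\pi^2\lambda^2\|\zeta\|^2.$$
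The gradient is $14$-Lipschitz, $|c_b|\le5$, and $f\ge-\|c\|^2/2$ on the orthant.

Start at $z=\mathbf 1$, $a=\xi\mathbf 1$. Use $\omega=(\frac12,-1)$ in odd sweeps and $\omega=(-\frac12,\xi/t)$ in even sweeps.

When block $b$ is visited in an odd sweep, $\zeta_j=t/2$ for $j<b$ and $\zeta_j=0$ otherwise. The block gradient is $(1,g_b)+o(1)$, where $g_b=\gamma(\sigma_{b-1}+\sigma_{s-b})$. Since $\ln s\le\sigma_{b-1}+\sigma_{s-b}\le2+2\ln s$, we have $g_b\in[4,9]$. Both coordinates are valid, and (15) follows from $7/2>5/4+164/\kappa$.

In an even sweep, $\zeta_j=t/2$ for $j\ge b$ and $\zeta_j=0$ otherwise. The derivative in $a_b=0$ is exactly $-\eta$. The derivative in $z_b$ is $1+\pi^2\lambda\gamma+o(1)\in[1,2]$. Both coordinates are valid, and (15) follows from $1/2>1/4+8/\kappa$.

The orbit has period $2s$, and $\|p\|^2\ge s-o(1)$ throughout.

**Instance C: greedy rule, $s\ge2$, $t\ge1000/\sqrt{s\kappa}$.** Fix a horizon $N$ and put $\sigma=s^{-1/2}$. Block $1$ is $(z_1,\theta)$, and block $b\ge2$ is $(z_b,a_b,a_b')$. Let
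$$Y=\sigma\Big(z_1+\tfrac12\sum_{b\ge2}z_b\Big)-Y_0,\qquad X=\sigma\sum_{b\ge2}(a_b-a_b'),$$
$$f=Y+\tfrac12\min\{Y,0\}^2+\tfrac34\sin X\sin\theta+\eta\theta.$$
The gradient is $3$-Lipschitz, and $f\ge-5/4$ on the orthant. When $Y\ge0$ and all $a_b,a_b'\in\{0,\xi\}$,
$$\nabla_1f=\sigma(1,0)+o(1),\qquad\nabla_bf=\sigma\big(\tfrac12,\tfrac34\sin\theta,-\tfrac34\sin\theta\big)+o(1)\quad(b\ge2),$$
and the derivative in $\theta$ is positive.

Put $\phi=\arcsin\sqrt{2/3}<1$, $n=1+\lceil2\phi\sqrt{s\kappa}/t\rceil$ and $\tau=2\phi/(n-1)\le t\sigma/\sqrt\kappa$. Consider the grid $\theta_j=\pi+(j-n/2)\tau$ for $0\le j\le n$. The endpoints are at distance $\phi+\tau/2\in(\phi,\pi-\phi)$ from $\pi$, and the other points are at distance less than $\phi$. Thus $\sin^2\theta_j>2/3$ at the endpoints and $\sin^2\theta_j<2/3$ elsewhere. Moreover $\sin\theta_0>0>\sin\theta_n$. Set
$$\rho=\frac{8n}{\kappa(s-1)}\le\frac{16}\kappa+\frac{32}{t\sqrt{s\kappa}}<\frac1{20}.$$
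Start with $\theta=\theta_0$, $z_1=1+Nt$, and $(z_b,a_b,a_b')=(1,\xi,0)$. Choose $Y_0$ so that $Y=0$ initially.

In units of $\sigma^2$ and up to $o(1)$, we have $\|p_1\|^2=1$. For $b\ge2$, the value of $\|p_b\|^2$ is

- $\frac14+\frac98\sin^2\theta>1$ at $\theta_0$ with $(a_b,a_b')=(\xi,0)$;
- $\frac14+\frac9{16}\sin^2\theta<1$ at $\theta_0$ with $(a_b,a_b')=(0,\xi)$;
- at most $\frac14+\frac98\sin^2\theta<1$ at interior grid points.

The greedy rule therefore first selects a block $b\ge2$. Use $\omega=(\sigma\rho,-\sigma/4,\xi/t)$, which changes $(\xi,0)$ to $(0,\xi)$. Since $\frac34\sin\theta_0>0.6$, (15) follows from $0.15-\rho/2>\rho^2+\frac1{16}+3/\kappa$. Each block $b\ge2$ is selected once in this way, and $Y$ rises by $4nt\sigma^2/\kappa$ in total.

Next, block $1$ is selected $n$ times. Use $\omega=(-4\sigma/\kappa,\tau/t)$, for which (15) follows from $4/\kappa>16/\kappa^2+3/\kappa$. This brings $\theta$ to $\theta_n$ and $Y$ back to zero.

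The process now repeats with $a_b,a_b'$ exchanged and the direction of $\theta$ reversed. For $N$ iterations, $z_1$ stays positive and $\|p\|^2\ge1/4$.

**Proof of (i).** Suppose $\tilde t\,\Gamma\ge3000$. We claim that one of the instances applies with step parameter $\tilde t$.

For the randomized rule, use A. For the greedy rule, use C, or A if $s=1$. For the cyclic rule, use A if $\lceil\log_2s\rceil\le2\sqrt\kappa$. Otherwise $\ln s\ge40$ and $\Gamma\le3\ln s$, so B applies.

Let $D=s$ for A and B, and $D=1$ for C. Each instance $\tilde f$ has a $16$-Lipschitz gradient. Its initial gap and $\|p(x^0)\|^2$ are at most $30D$, and $\|p\|^2\ge D/4$ along the trajectory.

Set $f(x)=\frac{\ell R^2}{16}\tilde f(x/R)$, where $30D\ell R^2/16=\Delta$. This instance belongs to the class. With the same matrices $H$, its iterates are $R$ times those of $\tilde f$ for $\tilde t=t\ell/16$. They satisfy $\|p\|^2\ge\ell\Delta/1920>\epsilon^2$ for arbitrarily many iterations. The hypothesis of (i) is exactly $\tilde t\,\Gamma\ge3000$.

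**Proof of (ii).** Theorem 1 gives the upper bound. For the lower bound, take scalar blocks and
$$f(x)=g\sum_bx_b,\qquad g=2\epsilon/\sqrt s,\qquad x_b^0=\Delta/(sg),\qquad h(z)=Mz^2/2.$$
This instance belongs to the class. A block needs at least $M\Delta/(4\alpha\epsilon^2)$ updates to reach zero, and $\|p\|\le\epsilon$ requires at least $3s/4$ blocks at zero. This holds for every sequence of blocks, so
$$N_\epsilon(\alpha)\ge\frac{3sM\Delta}{16\alpha\epsilon^2}.$$
By (i), only $\alpha<48000\,m/(\ell\Gamma)$ needs to be considered, and the claim follows. ∎

### E. Proof of Proposition 1

(i) Take blocks $x\in\mathbb R^3_+$ and $y\in\mathbb R^2_+$. With $\nu=(1,1,-1)$, let $h_1(x)=\frac12(\|x\|^2+\langle\nu,x\rangle^2)$ and $h_2(y)=\frac12\|y\|^2$. Define
$$\begin{aligned}f={}&h_1(x)+h_2(y)-316x_1-65x_2-74x_3-0.04(y_1+y_2)\\&+100y_1(469x_1+118x_2-587)+100y_2(236x_1+233x_3-233).\end{aligned}$$
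The terms coupling $x$ and $y$ are nonnegative, so $f$ is coercive on the orthant. In each block, $f-h_b$ is affine. Thus $L=m=1$, $M=4$ and $\alpha=1/4$.

Using $(\nabla^2h_1)^{-1}=I-\nu\nu^T/4$, one checks that greedy B2B visits the following rows in order and returns to the first.

| $x$ | $y$ | $p_x$ | $p_y$ |
|---|---|---|---|
| $(0,5,1)$ | $(0,0.01)$ | $(-76,-56,156)$ | $(0,-0.03)$ |
| $(1,1,0)$ | $(0,0.01)$ | $(-77,-62,0)$ | $(-0.04,299.97)$ |
| $(1,1,0)$ | $(0.01,0)$ | $(156,56,-76)$ | $(-0.03,0)$ |
| $(0,5,1)$ | $(0.01,0)$ | $(0,62,-77)$ | $(299.97,-0.04)$ |

Every coordinate of the selected block is valid. Before projection, the two $x$-steps reach $(1,1,-20)$ and $(-20,5,1)$.

(ii) Use Instance A with $s=1$. Every step satisfies $\|P\omega\|\le\xi/t\le\|p\|/\kappa$ for small $\xi$. Since $c\ge\|p\|^2/\kappa$ in (16), we get $\|Pe\|^2\le4/\kappa$. Hence
$$\|H^{1/2}PH^{1/2}\|=\|PHP\|\le5/\kappa,$$
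that is, $P\preceq(5/\kappa)H^{-1}$. Taking $2\eta\le1/\kappa$ in (17) and using $I\preceq H^{-1}$ gives
$$\pm\nabla^2f_0\preceq(31/\kappa)H^{-1}=(31/M)\nabla^2h$$
everywhere, for every reference function used. So $L=31/M$ is admissible, and $\alpha=m/(LM)$ means $t=1/31$. For $\kappa=10^9$ this exceeds $1000/\sqrt\kappa$, and Instance A provides the periodic orbit. ∎

### F. Proof of Theorem 3

Call a greedy step or a cyclic sweep a *stage*. Let $z^j$ be the start of stage $j$, and let $\bar Q_j$ be the sum of $Q$ over that stage. By (11) and (14), $\frac t2\Phi(z^j,z^j)$ decreases to a limit $\bar F$. Put
$$R_j=F(z^j)-\bar F+\tfrac t2\|p(z^j)\|^2.$$
Then $R_j\downarrow0$, $R_j-R_{j+1}\ge t\bar Q_j/8$, and $\|p(z^j)\|\le3\sqrt{s\kappa\bar Q_j}$. Stage $j$ has length at most $t\sqrt{s\bar Q_j}$. If some $R_j$ vanishes, the iterates are eventually constant, so assume that all $R_j>0$.

Since $p(z^j)\to0$, we have $F(z^j)\to\bar F$. The subgradients $v^j=p(z^j)-\nabla f(z^j)$ are bounded. For a cluster point $\bar z$, we have $r(z^j)\le r(\bar z)+\langle v^j,z^j-\bar z\rangle$. Together with lower semicontinuity, this gives $F(\bar z)=\bar F$. Thus $F$ is constant on the compact cluster set.

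The uniformized KŁ lemma [16, Lemma 6] now provides a continuous concave function $\varphi$, with $\varphi(0)=0$ and $\varphi'>0$, such that
$$\varphi'(F(z)-\bar F)\,\|p(z)\|\ge1$$
whenever $z$ is close to the cluster set and $F(z)-\bar F$ is positive and small.

Let $\psi(R)=2\varphi(R/2)+2\sqrt{tR}$. We claim that $\psi'(R_j)\|p(z^j)\|\ge1$ for large $j$. If $t\|p(z^j)\|^2\ge R_j$, the second term of $\psi$ gives this. Otherwise $F(z^j)-\bar F>R_j/2$, and the first term gives it because $\varphi'$ is nonincreasing. By concavity,
$$\psi(R_j)-\psi(R_{j+1})\ge\frac{t\bar Q_j}{8\|p(z^j)\|}\ge\frac{t\sqrt{\bar Q_j}}{24\sqrt{s\kappa}}.$$
Summing shows that the total length is finite. The limit is critical by Theorem 1. ∎

### G. Proof of Theorem 4

Put $\zeta=G_b(x)+md$. The derivation of (8) applies with $G_b$ in place of $p$, and gives $\|\zeta\|^2\le(1-1/\kappa)\|G_b(x)\|^2$.

The function
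$$\chi(z)=\langle\nabla_bf(x),z-x_b\rangle+r_b(z)-r_b(x_b)+\frac{\|z-x_b\|^2}{2t}$$
is $1/t$-strongly convex, vanishes at $x_b$, and is minimized at $x_b-tG_b(x)$. Hence $\min\chi\le-\frac t2\|G_b(x)\|^2$.

The update reads $x_b^+=\operatorname{prox}_{tr_b}(x_b-t\nabla_bf(x)+t\zeta)$, so $\zeta\in\partial\chi(x_b^+)$. Using (7), $t\ell_0\le1$ and strong convexity,
$$F(x^+)-F(x)\le\chi(x_b^+)\le\min\chi+\tfrac t2\|\zeta\|^2\le-\frac t{2\kappa}\|G_b(x)\|^2.$$
Here $t/\kappa=\alpha/M$. Under either rule, the conditional expectation of $\|G_b(x)\|^2$ is at least $\|G(x)\|^2/s$. Telescoping completes the proof. ∎
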